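# Thresholding the LASSO under Sparse Covariance: A Phase Transition for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Shao (2015) proposed the regularized LASSO (RLASSO) on the grounds that thresholding the LASSO is inadequate when $p\gg n$. We determine how much the thresholded LASSO can lose. Consider Gaussian regression with at most $s$ nonzero effects, $s\log p=o(n)$ and $p\ge n^{1+\delta}$. Let the correlation matrix have at most $d$ nonzero off-diagonal entries per row and condition number at most $\kappa$, with $d\ge3$, $\kappa>1$ and $\delta>0$ fixed. Put
$$\theta=\frac12+\frac{\log\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}}{\log(d-1)}.$$
In the worst case, the signal strength that the thresholded LASSO needs for sign recovery has order $\sigma\sqrt{\log p/n}$ times $1$, $\log(es)$ or $s^\theta$, according as $\theta$ is negative, zero or positive. The lower bound holds for all penalty levels and thresholds at once. When the extra factor dominates $\sqrt{\log p}$, it also holds at once for all convex penalties invariant under signed permutations, among fits whose residual variance is at least a fixed fraction of $\sigma^2$. On the same example, RLASSO needs no extra factor. For $\theta>0$ and nonrandom tuning above the noise level, $m$ stages of SCAD-type reweighting reduce the factor to $s^{\theta/m}$ and no further.

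*Key words and phrases:* Convex penalty, lower bound, multistage LASSO, sign consistency, sparse covariance matrix, thresholding.

## 1. Introduction

Consider independent observations from the linear model
$$y_i=x_i'\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $x_i\in\mathbb R^p$ has correlation matrix $\Sigma$, and $\mathcal M=\{j:\beta_j\ne0\}$ has at most $s$ elements. An estimator $\hat\beta$ is turned into a selection rule by setting to zero its components with $|\hat\beta_j|\le t$. We say that the threshold $t\geq0$ *recovers the signs* if the resulting vector has the same sign vector as $\beta$. The question is how large $b=\min_{j\in\mathcal M}|\beta_j|$ must be. The benchmark is
$$\lambda_*=\sigma\sqrt{\log p/n},$$
since even for $\Sigma=I$ no method is uniformly consistent when $b$ is a small multiple of $\lambda_*$ (Wainwright (2009)).

Without thresholding, the LASSO requires an irrepresentable condition (Zhao and Yu (2006)). With thresholding, two kinds of guarantee are available. Under sparse eigenvalue conditions, $b\gg\sqrt s\,\lambda_*$ suffices (Meinshausen and Yu (2009); van de Geer, Bühlmann, and Zhou (2011)). For Gaussian designs, the factor $\sqrt s$ can be replaced by $v_p=\|\Sigma^{-1}\|_1$, the largest absolute row sum of the inverse (Bellec and Zhang (2022); see also Javanmard and Montanari (2018)). The familiar way to produce a factor $\sqrt s$ is to correlate one covariate with all $s$ relevant ones, which is impossible when the rows of $\Sigma$ have a bounded number of nonzero entries.

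For sparse $\Sigma$, Jeng and Daye (2011) and Li and Shao (2015) put a thresholded covariance estimate into the LASSO criterion. Li and Shao proved that their RLASSO is selection consistent when, among other conditions, $b\gg s\,v_p\lambda_*$. They argued informally and by simulation that it improves on the thresholded LASSO, but they proved no such separation. They also treated $v_p$ and the sparsity of $\Sigma$ as unrelated parameters.

This paper finds the exact order of the possible improvement for Gaussian designs of bounded degree $d$ and bounded condition number $\kappa$. The answer changes at
$$\kappa_c(d)=\left(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\right)^2 .\tag{1.2}$$
Below $\kappa_c$, $v_p$ is automatically bounded and the thresholded LASSO has the optimal order. Above $\kappa_c$, it can lose a power of $s$, which we identify, on a problem where RLASSO loses nothing. The loss persists if the $\ell_1$ norm is replaced by any symmetric convex penalty, even one chosen with knowledge of the data and of $\beta$, unless the fit nearly interpolates.

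Other limitations of penalized least squares are known. Zhang, Wainwright, and Jordan (2017) and Bellec (2018) bounded prediction error from below. Celentano and Montanari (2022) studied the squared error of convex penalties when $p\asymp n$. Tardivel and Bogdan (2022) characterized sign recovery by the thresholded LASSO as the signal tends to infinity. These results do not determine the signal strength needed here. For reweighted LASSO, Zhang (2013) showed that $O(\log s)$ stages suffice when $b\asymp\lambda_*$. For SCAD-type weights we obtain the full trade-off between signal strength and the number of stages, and show that order $\log s$ stages are necessary when $\kappa>\kappa_c$.

Section 2 defines the procedures and the extremal design. Section 3 gives the upper and lower bounds, and Section 4 compares the thresholded LASSO with RLASSO. Section 5 discusses what remains open. Proofs are in the Appendix.

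## 2. The Methodology

Let $X$ be the $n\times p$ design matrix with columns $X_j$, and put $S=X'X/n$ and $\Omega=\Sigma^{-1}$. The covariates have population mean 0 and variance 1, and we do not rescale them empirically. We consider estimators
$$\hat\beta\in\operatorname*{argmin}_{\alpha\in\mathbb R^p}\Big\{\frac{\|y-X\alpha\|_2^2}{2n}+f(\alpha)\Big\}.\tag{2.1}$$
A convex $f:\mathbb R^p\to\mathbb R$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The LASSO has $f=\lambda\|\cdot\|_1$. Ridge, the elastic net, convex bridge penalties and SLOPE are other examples.

The *multistage LASSO* starts from $\hat\beta^{(0)}=0$ and computes $\hat\beta^{(t)}$ from (2.1) with
$$f(\alpha)=\lambda\sum_j\phi\big(|\hat\beta^{(t-1)}_j|/\tau\big)|\alpha_j|,\qquad \phi(x)=\min\Big\{1,\frac{(a-x)_+}{a-1}\Big\},\tag{2.2}$$
where $a\ge2$ is fixed and $\tau\ge\lambda$. Its first stage is the LASSO. For $\tau=\lambda$ it is the local linear approximation to SCAD of Zou and Li (2008).

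For RLASSO, let $\hat\Sigma$ have entries $S_{ij}I(|S_{ij}|>A\sqrt{\log p/n})$, as in Bickel and Levina (2008), where $A$ is a large constant. RLASSO thresholds
$$\tilde\beta=\operatorname*{argmin}_\alpha\{\alpha'\hat\Sigma\alpha/2-y'X\alpha/n+\lambda_n\|\alpha\|_1\}.\tag{2.3}$$

Fix an integer $d\ge3$ and a number $\kappa>1$. Let $\mathcal C_p(d,\kappa)$ be the class of $p\times p$ correlation matrices with at most $d$ nonzero off-diagonal entries per row and with $\lambda_{\max}/\lambda_{\min}\le\kappa$. Their eigenvalues lie in $[1/\kappa,\kappa]$. Put
$$D=d-1,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad g=\rho\sqrt D=D^\theta,$$
and, for $x\ge1$,
$$V_\vartheta(x)=\begin{cases}1,&\vartheta<0,\\ \log(ex),&\vartheta=0,\\ x^\vartheta,&\vartheta>0,\end{cases}\qquad V=V_\theta .$$
We always have $\theta<1/2$, and $\theta>0$ exactly when $\kappa>\kappa_c(d)$. The boundary $D\rho^2=1$ has the form of the Kesten–Stigum condition for trees.

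The lower bounds use the following *tree design* $\Sigma_H$. Place some of the variables on a rooted tree with levels $0,\dots,H$, in which each vertex above level $H$ has $D$ children. The tree has fewer than $2D^H$ vertices. Give adjacent vertices the correlation
$$-\frac{\rho}{(1+\rho^2)\sqrt D},$$
and let all other correlations be zero. Variable 1 is the root, and variable 2 lies outside the tree. The Appendix verifies that $\Sigma_H\in\mathcal C_p(d,\kappa)$.

## 3. Asymptotic Results

Positive constants $c,C$, with or without subscripts, and those implicit in $\asymp$, depend only on $d,\kappa,a$ and the constant $\delta$ below. The constant $A$ is a sufficiently large one of this kind.

We first determine how much of the sparsity of $\Sigma$ passes to its inverse.

**Theorem 1.** *For fixed $0<q\le1$ and all $p\ge2$, with constants that also depend on $q$,*
$$\sup_{\Sigma\in\mathcal C_p(d,\kappa)}\ \max_i\sum_j|\Omega_{ij}|^q\asymp V_{1-q(1-\theta)}(p).$$
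*In particular, the largest value of $v_p$ over the class has order $V(p)$.*

The upper bound uses the Chebyshev approximation method of Demko, Moss, and Smith (1984). That invertibility on $\ell_2$ need not give bounded row sums for the inverse is known; see Tessera (2011). Theorem 1 shows that, on this class, the growth restriction on $v_p$ in Li and Shao (2015) is automatic when $\theta<0$. When $\theta>0$ and $\log p$ is a power of $n$, $v_p$ can exceed every power of $n$.

A bound through $v_p$ is therefore too crude for the LASSO. We use a counting inequality instead.

**Lemma 1.** *If $\Sigma\in\mathcal C_p(d,\kappa)$, $\mu>0$ and $\|\Sigma u\|_\infty\le\mu$, then for every $x\ge1$,*
$$\#\{j:|u_j|>C_1V(x)\mu\}\le\frac{\|u\|_2^2}{x\mu^2}.$$

The statistical results need the following conditions.

(C1) The $x_i$ are i.i.d. $N_p(0,\Sigma)$, and the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of them.

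(C2) $\Sigma\in\mathcal C_p(d,\kappa)$.

(C3) $|\mathcal M|\le s$, $s\geq 1$, $p\ge n$ and $s\log p/n\to0$.

"With high probability" means with probability tending to 1, uniformly over the parameters allowed in the statement.

**Lemma 2.** *Assume* (C1)–(C3), *and let $\lambda\ge A\lambda_*$ and $\tau\ge A\lambda$ be nonrandom. With high probability, for all $1\le t\le p$, $\hat\beta^{(t)}$ has at most $Cs$ nonzero components, and*
$$\|\hat\beta^{(t)}-\beta\|_2\le C\lambda\sqrt s,\qquad\|\Sigma(\hat\beta^{(t)}-\beta)\|_\infty\le C\lambda .$$

**Theorem 2.** *Assume* (C1)–(C3). *With high probability, the LASSO with $\lambda=A\lambda_*$ satisfies*
$$\|\hat\beta-\beta\|_\infty\le CV(s)\lambda_* .$$
*Hence the threshold $CV(s)\lambda_*$ recovers the signs if $b>2CV(s)\lambda_*$.*

Our main result is that the factor $V(s)$ cannot be improved. When $V(s)$ is bounded, this follows from the benchmark in Section 1.

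**Theorem 3.** *Assume* (C1), (C3), *$p\ge n^{1+\delta}$ for a fixed $\delta>0$, and $V(s)\to\infty$. Let $\Sigma=\Sigma_H$ with $H=\lfloor\log_D(s/2)\rfloor$. Let $\beta_j=b$ for variable 2 and for every tree vertex except the root, and let $\beta_j=0$ otherwise. There is $c>0$ such that, if*
$$0<b\le cV(s)\lambda_*,$$
*the following statements hold with high probability.*

(i) *For every $\lambda>0$ and every LASSO solution, no threshold recovers the signs.*

(ii) *Suppose also that $V(s)/\sqrt{\log p}\to\infty$, and fix $\eta>0$. For every symmetric convex $f$ and every solution of* (2.1) *with $\|y-X\hat\beta\|_2\ge\eta\sigma\sqrt n$, no threshold recovers the signs.*

The quantifiers over $\lambda$, $f$ and the threshold are inside the probability, so all three may be chosen by an oracle. Part (ii) needs some restriction on the residual, since for $f=0$ every interpolant solves (2.1). Its proof rests on Lemma 3 in the Appendix, which shows that the residuals produced by all symmetric convex penalties together have small Gaussian width.

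Reweighting removes the loss gradually.

**Theorem 4.** *Assume* (C1) *and* (C3). *Let $m=m_n\ge1$ and $\tau\ge\lambda\ge A\lambda_*$ be nonrandom. The constants below do not depend on $m$.*

(i) *If* (C2) *holds, $\tau\ge CV(s^{1/m})\lambda$ and $b\ge(a+1)\tau$, then with high probability thresholding $\hat\beta^{(m)}$ at $\tau$ recovers the signs.*

(ii) *Let $\theta\ne0$. For any such $m,\lambda,\tau$, there are $\Sigma\in\mathcal C_p(d,\kappa)$ and $\beta$ with $|\mathcal M|\le s$ and $b\ge cV(s^{1/m})\lambda$ such that, with high probability, no threshold applied to $\hat\beta^{(m)}$ selects $\mathcal M$.*

For $\theta>0$, the critical signal strength after $m$ stages thus has order $s^{\theta/m}\lambda_*$. Within this range of tuning, order $\log s$ stages are necessary and sufficient to reach the order $\lambda_*$.

## 4. Comparison of the Thresholded LASSO and RLASSO

To complete the comparison we need a bound for RLASSO without the factor $s\,v_p$. The graph of $\Sigma$ joins $i$ and $j$ when $\Sigma_{ij}\ne0$.

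**Theorem 5.** *Assume* (C1)–(C3), *and suppose that each connected component of the graph of $\Sigma$ has at most $n/\log p$ vertices. If $0\le\lambda_n\le\sigma\log p/n$, then with high probability*
$$\|\tilde\beta-\beta\|_\infty\le C(\sigma+\|\beta\|_2)\sqrt{\log p/n}.$$

This range includes the order of $\lambda_n$ used in Theorem 1 of Li and Shao (2015). In the example of Theorem 3, components have at most $s$ vertices and $\|\beta\|_2\le b\sqrt s$. The bound is then $C\lambda_*+o(b)$, which gives the following separation.

**Corollary 1.** *In the setting of Theorem 3, suppose that $C\lambda_*\le b\le cV(s)\lambda_*$. With high probability, RLASSO with $0\le\lambda_n\le\sigma\log p/n$ and threshold $b/2$ recovers the signs, while no thresholded LASSO does.*

By Theorem 2, the upper end of this interval cannot be increased in order for any design in the class. The transition occurs at moderate condition numbers: $\kappa_c(5)=9$, $\kappa_c(10)=4$ and $\kappa_c(26)=2.25$. Moreover $\theta\uparrow1/2$ as $d$ or $\kappa$ grows. No power of $s$ smaller than $\sqrt s$ is therefore valid for all designs of bounded degree and bounded condition number.

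The failure does not come from degenerate submatrices of $S$, since those of order $O(s)$ are all well conditioned by (A.3) below. It comes from shrinkage. A penalty that controls the many irrelevant variables must also shrink the relevant ones, and shrinkage on level $k$ of the tree reaches the root multiplied by $g^k$. RLASSO avoids this because $\hat\Sigma$ is invertible, so that $\lambda_n$ can be far below $\lambda_*$.

## 5. Discussion

For Gaussian designs of bounded degree and bounded condition number, the sign of $\theta$ decides whether the thresholded LASSO has the optimal order in the worst case. When it does not, covariance regularization gains the whole missing factor on the extremal example.

Several cases are not covered. Theorem 3 concerns signed support, and its second part excludes nearly interpolating fits other than the LASSO. Theorem 4(ii) does not treat data-dependent tuning or $\theta=0$. The upper bounds use Gaussian covariates and exact zeros in $\Sigma$. We do not know the exact exponent when the rows of $\Sigma$ are only assumed to lie in an $\ell_q$ ball with $q>0$.

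## Appendix: Proofs

By scaling we take $\sigma=1$. Write $L=\log p$, $\|\cdot\|=\|\cdot\|_2$, and $e_j$ for the $j$th unit vector. In probabilistic arguments $n$ is large.

### A.1. Proofs of Theorem 1 and Lemma 1

Write $\Sigma=\bar\lambda\{I-2\rho Y/(1+\rho^2)\}$, where $\bar\lambda=(\lambda_{\max}+\lambda_{\min})/2$. Since $2\rho/(1+\rho^2)=(\kappa-1)/(\kappa+1)$, we have $\|Y\|\le1$. The generating function of the Chebyshev polynomials $T_k$ gives
$$\Omega=\frac{1+\rho^2}{\bar\lambda(1-\rho^2)}\Big\{I+2\sum_{k\ge1}\rho^kT_k(Y)\Big\}=:\sum_{k\ge0}P_k .$$
Each row of $P_k$ is supported in a graph ball of radius $k$, which has at most $3D^k$ vertices. Since $\|T_k(Y)\|\le1$, the Cauchy–Schwarz inequality yields
$$\|P_k\|\le C\rho^k,\qquad\max_i\sum_j|(P_k)_{ij}|\le Cg^k.\tag{A.1}$$

*Proof of Lemma 1.* Let $R=\lceil\log_Dx\rceil$ and $G=\sum_{k=0}^Rg^k\asymp V(x)$. Split
$$u=\sum_{k\le R}P_k\Sigma u+\sum_{k>R}P_k\Sigma u .$$
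By (A.1), for one constant $C$, the first part has sup norm at most $CG\mu$ and the second has Euclidean norm at most $C\rho^R\|u\|$. At most $\rho^{2R}\|u\|^2/(G\mu)^2$ coordinates of $u$ can therefore exceed $2CG\mu$ in absolute value. Finally, $\rho^{2R}/G^2\le(\rho/g)^{2R}=D^{-R}\le1/x$. ∎

*The tree design.* The adjacency matrix of the tree is $B+B'$, where the parent–child matrix $B$ has norm at most $\sqrt D$. The eigenvalues of $\Sigma_H$ thus lie within $2\rho/(1+\rho^2)$ of 1, and $\Sigma_H\in\mathcal C_p(d,\kappa)$.

Let $1_k$ be the indicator vector of level $k$. The span of the orthonormal vectors $D^{-k/2}1_k$ is invariant under $\Sigma_H$. On it, $\Sigma_H$ acts as the tridiagonal matrix $J$ with diagonal 1 and off-diagonal $-\rho/(1+\rho^2)$. With $\Delta_k=\sum_{i=0}^k\rho^{2i}$, Cramer's rule gives
$$(J^{-1})_{ik}=(1+\rho^2)\rho^{k-i}\Delta_i\Delta_{H-k}/\Delta_{H+1}\asymp\rho^{k-i},\qquad 0\le i\le k\le H.$$
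Hence $\Omega1_k$ takes a common positive value $\Gamma_{ik}=D^{(k-i)/2}(J^{-1})_{ik}$ on level $i$, and
$$\Gamma_{ik}\asymp g^{k-i}\quad(k\ge i),\qquad\Gamma_{ik}\asymp(\rho/\sqrt D)^{i-k}\quad(k\le i).\tag{A.2}$$

*Proof of Theorem 1.* By subadditivity of $x^q$, Hölder's inequality and (A.1),
$$\sum_j|\Omega_{ij}|^q\le C\sum_{k\ge0}\rho^{qk}\min(D^k,p)^{1-q/2}.$$
The terms with $D^k\le p$ equal $D^{k\{1-q(1-\theta)\}}$. The remaining terms sum to at most a constant times the last of these. This proves the upper bound.

For the lower bound take $\Sigma_H$ with $H=\lfloor\log_D(p/2)\rfloor$. By (A.2), the root's row of $\Omega$ has $D^k$ entries of order $(\rho/\sqrt D)^k$ for each $k\le H$. Their $q$th powers sum to the same order. ∎

### A.2. Proofs of Lemma 2, Theorem 2 and Theorem 4(i)

Put $K=25\kappa$ and $s'=(sn/L)^{1/2}$, so that $s'/s\to\infty$ and $s'L/n\to0$. With high probability,
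$$K^{-1}\|h\|^2\le h'Sh\le K\|h\|^2\quad\text{whenever }\|h\|_1^2\le s'\|h\|^2.\tag{A.3}$$
The lower bound follows from Theorem 1 of Raskutti, Wainwright, and Yu (2010). For Gaussian rows with unit variances it states that, with probability at least $1-Ce^{-cn}$,
$$\|Xh\|/\sqrt n\ge\|\Sigma^{1/2}h\|/4-9\sqrt{L/n}\,\|h\|_1\quad\text{for all }h.$$
For the upper bound, let $n'=\lfloor n/L\rfloor$. A given set of $n'$ columns has operator norm above $4\sqrt{\kappa n}$ with probability at most $e^{-2n}$, and there are at most $e^n$ such sets. Sorting the coordinates of $h$ by magnitude into blocks of size $n'$ then gives $\|Xh\|\le4\sqrt{\kappa n}(\|h\|+\|h\|_1/\sqrt{n'})$.

We also use
$$P(|X_j'r|>3\sqrt L\|r\|)\le2p^{-4}\quad\text{if $r$ is independent of }X_j.\tag{A.4}$$
In particular, with high probability,
$$\sqrt n/2\le\|\varepsilon\|\le2\sqrt n,\qquad\|X'\varepsilon\|_\infty\le6\sqrt{nL}.\tag{A.5}$$

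*Proof of Lemma 2.* We adapt the leave-one-out method of Javanmard and Montanari (2018). For each $j$, run the whole iteration (2.2) with every minimization restricted to the hyperplane
$$\{\alpha:e_j'\Sigma(\alpha-\beta)=0\}.$$
Start from zero, take the minimizer of least norm at each stage, and call the iterates $\check\beta^{(t)}$. On this hyperplane,
$$y-X\alpha=\varepsilon-(X-X_je_j'\Sigma)(\alpha-\beta),$$
and $X-X_je_j'\Sigma$ is independent of $X_j$. The residuals $\check r^{(t)}$, $t\geq1$, are therefore independent of $X_j$. We work on the event that (A.3) and (A.5) hold and that $|X_j'\check r^{(t)}|\le3\sqrt L\|\check r^{(t)}\|$ for all $1\le j,t\le p$. It has high probability by (A.4).

*Euclidean error.* Consider a stage of either iteration, with weights $w$ and error $u$. Let $E=\mathcal M\cup\{i:w_i<1\}$, and suppose that $|E|\le2s$, as is true at stage 1. The vector $\beta$ is feasible, and $\|X'\varepsilon\|_\infty/n\le\lambda/2$. Comparing objective values gives
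$$u'Su+\lambda\|u\|_1\le4\lambda\|u_E\|_1\le6\lambda\sqrt s\|u\|.$$
Thus (A.3) applies to $u$, and $\|u\|\le6K\lambda\sqrt s$. As $\tau\ge6K\lambda$, at most $s$ coordinates of $u$ exceed $\tau$ in absolute value. So $|E|\le2s$ at the next stage, and by induction at all stages.

*Sparsity.* The optimality conditions for a restricted stage are
$$X'\check r/n=\lambda\check w\circ\check\zeta+\nu\Sigma e_j,\qquad\check\zeta\in\partial\|\check\beta\|_1,\tag{A.6}$$
where $\circ$ is the coordinatewise product. The unrestricted stage satisfies the same equation with $\nu=0$. The $j$th coordinate of (A.6) gives
$$|\nu|\le\lambda+3\sqrt{L/n}\,(2+6K^{3/2}\lambda\sqrt s)\le2\lambda .$$
In either iteration, a nonzero coordinate $i\notin E$ has $|(Su+\nu\Sigma e_j)_i|\ge\lambda/2$. For any set $U$ of at most $s'$ such coordinates, (A.3) implies
$$\lambda\sqrt{|U|}/2\le K\|u\|+2\kappa\lambda .$$
Hence $|U|\le Cs$. Since $s'/s\to\infty$, there are at most $Cs$ such coordinates in total.

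*Stability.* Let $h_t=\hat\beta^{(t)}-\check\beta^{(t)}$. Subtract the two optimality conditions and use monotonicity of the subgradient. Since $\phi$ is 1-Lipschitz,
$$h_t'Sh_t\le(\lambda\|w-\check w\|+2\kappa\lambda)\|h_t\|\le\{(\lambda/\tau)\|h_{t-1}\|+2\kappa\lambda\}\|h_t\|.$$
The vector $h_t$ has $O(s)$ nonzero coordinates, so (A.3) gives $\|h_t\|\le\|h_{t-1}\|/2+2K\kappa\lambda$. Since $h_0=0$, we get $\|h_t\|\le4K\kappa\lambda$. Therefore
$$|e_j'\Sigma(\hat\beta^{(t)}-\beta)|=|e_j'\Sigma h_t|\le4K\kappa^2\lambda.\qquad∎$$

*Proof of Theorem 2.* Use Lemma 2 with $t=1$, and then Lemma 1 with $\mu=C\lambda$ and $x=2s$. The resulting count is less than 1. ∎

*Proof of Theorem 4(i).* Let $\beta^o$ be the least squares estimator on $\mathcal M$, and put $\psi^o=X'(y-X\beta^o)/n$, which vanishes on $\mathcal M$. Given $X$ satisfying (A.3), the coordinates of $\beta^o-\beta$, $\Sigma(\beta^o-\beta)$ and $\psi^o$ are centered normal with variance at most $C/n$. With high probability they are all at most $\lambda/8$ in absolute value.

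Let $B_t=\{j:|\hat\beta^{(t)}_j-\beta_j|>\tau\}$, so that $B_0=\mathcal M$. Outside $B_t$, the weights at stage $t+1$ are 0 on $\mathcal M$ and 1 off $\mathcal M$. For $t<p$, the vector $v=\hat\beta^{(t+1)}-\beta^o$ satisfies
$$v'Sv=\sum_jv_j(\psi_j^o-\lambda w_j\zeta_j)\le2\lambda\sqrt{|B_t|}\,\|v\|,$$
because the terms with $j\notin B_t$ are nonpositive. By Lemma 2 and (A.3), we have $\|v\|\le\mu\sqrt{|B_t|}$ and $\|\Sigma v\|_\infty\le\mu$ with $\mu=C\lambda$.

Apply Lemma 1 with $x=2s^{1/m}$. The assumption on $\tau$ ensures that $\tau\ge C_1V(x)\mu+\lambda$, so
$$|B_{t+1}|\le|B_t|/(2s^{1/m}).$$
Thus $B_t$ is empty for $t=\min(m,p)$. Once $B_t$ is empty, $\beta^o$ is the unique solution at the next stage, and the set stays empty. Hence $\|\hat\beta^{(m)}-\beta\|_\infty\le\tau$, which suffices because $b\ge3\tau$. ∎

### A.3. Proof of Theorem 3

Call two vectors $\psi,h$ *aligned* if, for all $i,j$,
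$$\psi_jh_j\ge0,\qquad(|\psi_i|-|\psi_j|)(|h_i|-|h_j|)\ge0.$$
Alignment passes to subvectors. Let $h^*$ denote the nonincreasing rearrangement of $(|h_j|)$. We always have $\psi'h\le\psi^{*\prime}h^*$, with equality for aligned vectors.

Let $\hat\beta$ solve (2.1) with a symmetric $f$, and put $r=y-X\hat\beta$ and $\psi=X'r$. Then $\psi/n\in\partial f(\hat\beta)$, so $\psi'(\Pi\hat\beta-\hat\beta)\le0$ for every signed permutation $\Pi$. Taking sign changes and signed transpositions shows that $\psi$ and $\hat\beta$ are aligned.

In the next two lemmas, $p\ge n$ is large, $Z$ is a fixed matrix with $n$ rows and at most $p$ columns, and $\xi\sim N_n(0,I)$.

**Lemma 3.** *Fix $v\in\mathbb R^n$. Call $(r,h)$ admissible if $Z'r$ and $h$ are aligned, both have sup norm at most $p^2$, $\|v-Zh-r\|\le1/p$, and $1\le\|r\|\le p$. With probability at least $1-p^{-10}$, all admissible pairs satisfy*
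$$|\xi'r|\le C\big(\sqrt{L\,r'Zh}+L\|r\|\big).$$

*Proof.* Put $\psi=Z'r$. Round each entry of $\psi^*$ and $h^*$ up to the grid $\{2^ip^{-3}:i\ge0\}$, obtaining $\bar\psi$ and $\bar h$. Round $\|r\|$ up to a power of two, $\bar r$. Call $(\bar\psi,\bar h,\bar r)$ the type of the pair.

Only $O(L)$ grid values occur, and a monotone sequence is determined by the multiplicities of its values. There are therefore at most $e^{CL^2}$ types. Every pair of a given type satisfies
$$Q:=\sum_j\bar\psi_j\bar h_j\le4r'Zh+5 .$$

Fix a type. Choose a maximal $4/p$-separated set of its residuals, and one $h$ for each. This set is finite. Let $\Delta$ denote the difference of a quantity between two of its members, so that $\Delta\psi^*$ is a difference of rearrangements. Admissibility and the rearrangement inequality give
$$\|\Delta r\|^2-\frac2p\|\Delta r\|\le-(\Delta\psi)'\Delta h\le-(\Delta\psi^*)'\Delta h^* .$$
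The left side is at least $\|\Delta r\|^2/2$. It follows that
$$\|\Delta r\|^2\le\sum_j\bar\psi_j\bar h_j\Big\{\Big(\frac{\Delta\psi^*_j}{\bar\psi_j}\Big)^2+\Big(\frac{\Delta h_j^*}{\bar h_j}\Big)^2\Big\}.$$
By the Sudakov–Fernique inequality, with independent standard normals $W_j,\widetilde W_j$,
$$\mathrm E\max\xi'r\le\mathrm E\max\sum_j(\bar\psi_j\bar h_j)^{1/2}\Big(W_j\frac{\psi_j^*}{\bar\psi_j}+\widetilde W_j\frac{h_j^*}{\bar h_j}\Big).$$

The indices split into $O(L)$ intervals on which both $\bar\psi$ and $\bar h$ are constant. On an interval of length $\ell$, the sequence $\psi_j^*/\bar\psi_j$ is nonincreasing with values in $[0,1]$. Summation by parts bounds $\sum W_j\psi_j^*/\bar\psi_j$ over the interval by the largest partial sum of the $W_j$, including the empty sum. By Lévy's inequality, this has mean at most $\sqrt\ell$. The same holds for $h$. Summing over intervals and using Cauchy–Schwarz gives $\mathrm E\max\xi'r\le C\sqrt{LQ}$.

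By Gaussian concentration, the maximum exceeds its mean by $xL\bar r$ with probability at most $e^{-x^2L^2/2}$. Take $x$ to be a large constant, and take a union bound over types and over $\pm\xi$. Passing from the separated set to all residuals of the type costs at most $4\|\xi\|/p$. This is at most 4 except with probability $e^{-cp^2}$. ∎

**Lemma 4.** *Suppose that $\|Z'x\|_\infty\ge c_0\sqrt L\|x\|$ for all $x$. Let $v=v_*+\varsigma W$, where $v_*$ and $\varsigma\ge1$ are fixed and $W\sim N_n(0,I)$ is independent of $\xi$. With probability at least $1-p^{-10}$, every LASSO residual $r$ for the design $Z$, a response within $1/p$ of $v$, and a penalty level with $0<\Lambda:=n\lambda\le p^2$ satisfies $|\xi'r|\le C\Lambda$.*

*Proof.* The set $\mathcal K=\{\pi:\|Z'\pi\|_\infty\le1\}$ has radius at most $R_0=1/(c_0\sqrt L)\le1$. Define
$$F_\Lambda(x)=\max_{\pi\in\mathcal K}\{\pi'x-\Lambda\|\pi\|^2/2\}.$$
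This function is continuously differentiable, with gradient of norm at most $R_0$. By the LASSO optimality conditions, $\pi=r/\Lambda$ attains the maximum when $x$ is the response. Round $\Lambda$ up to $\bar\Lambda\in p^{-1}\mathbb Z$. Then $\pi$ attains $F_{\bar\Lambda}(v)$ to within $3/p$.

Put $v(\varphi)=v_*+\varsigma(W\cos\varphi+\xi\sin\varphi)$ and take $\varphi=1/p$. Near-optimality of $\pi$ gives
$$\pi'\{v(\varphi)-v\}\le F_{\bar\Lambda}(v(\varphi))-F_{\bar\Lambda}(v)+3\varphi.\tag{A.7}$$
We bound the increment by the rotation argument of Maurey and Pisier (Pisier (1986)). It equals $\int_0^\varphi\nabla F_{\bar\Lambda}(v(x))'\dot v(x)\,dx$, where $\dot v(x)\sim N_n(0,\varsigma^2I)$ is independent of $v(x)$. By Jensen's inequality, its moment generating function is bounded by that of $N(0,\varsigma^2\varphi^2R_0^2)$. It therefore exceeds $6\varsigma\varphi/c_0$ with probability at most $p^{-18}$.

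Take a union bound over the at most $p^3$ values of $\bar\Lambda$, and also require $\|W\|\le p$. Then (A.7) yields
$$(\sin\varphi)\,\pi'\xi\le6\varphi/c_0+3\varphi+\varphi^2\|W\|/2\le C\varphi .$$
The same argument applies to $-\xi$. ∎

*Proof of Theorem 3.* Write $V=V(s)$ and $b_0=cV\sqrt{L/n}$. Since $V\le C\sqrt s$, we have $b\le b_0\to0$ and $\beta'\Sigma\beta=o(V^2)$. With high probability, (A.5) holds, all columns have norm at most $2\sqrt n$, and $\|y\|\le V\sqrt n\le n$.

*Step 1: the irrelevant columns.* Let $\mathcal N$ consist of the variables outside the tree other than variable 2. There are at least $p/2$ of them, and their columns are i.i.d. $N_n(0,I)$. We claim that, with high probability and for some $c_0\le1$,
$$\max_{j\in\mathcal N}|X_j'x|\ge c_0\sqrt L\|x\|\quad\text{for all }x.\tag{A.8}$$
This is a standard property of Gaussian polytopes. To prove it, put $\delta'=\delta/(1+\delta)$, so that $n\le p^{1-\delta'}$. For a fixed unit vector $x$,
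$$P\Big(\max_{j\in\mathcal N}X_j'x<\sqrt{\delta'L}\Big)\le\exp\{-p^{1-\delta'/2}/(C\sqrt L)\}.$$
Take a union bound over a $1/(2\sqrt n)$-net of the sphere with at most $(5\sqrt n)^n$ points. Passing from the net to the sphere changes each $X_j'x$ by at most 1, and (A.8) follows.

Now suppose that a solution $\hat\beta$ covered by (i) or (ii) has a threshold that recovers the signs. Then
$$\min_{j\in\mathcal M}\hat\beta_j>\max_{j\notin\mathcal M}|\hat\beta_j|.\tag{A.9}$$
We derive a contradiction on a high-probability event that does not depend on the choice of $\hat\beta$. Put $u=\hat\beta-\beta$, $r=y-X\hat\beta$, $\psi=X'r$ and $\Lambda=\min_{j\in\mathcal M}\psi_j$. Alignment and (A.8) give
$$\Lambda\ge\max_{j\notin\mathcal M}|\psi_j|\ge c_0\sqrt L\|r\|.\tag{A.10}$$
In case (i), $\Lambda=n\lambda$. In both cases $r\ne0$. Moreover,
$$0\le\psi'\hat\beta=r'(y-r)\le\|r\|\|y\|,$$
and every term of $\psi'\hat\beta$ is nonnegative. It follows that $\|r\|\le\|y\|\le n$, $\|\psi\|_\infty\le p^2$, and $\|\hat\beta\|_\infty\le\|r\|\|y\|/\Lambda\le n$. In particular, $\|u\|_\infty\le p$.

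*Step 2: decoupling.* For $j\in\{1,2\}$, let
$$z_j=X\Omega e_j/\Omega_{jj},\qquad\omega_j=\Omega_{jj}^{-1/2}\le1 .$$
Then $z_j\sim N_n(0,\omega_j^2I)$ is independent of the other columns $X_{-j}$, and $z_j-X_j$ is a fixed linear combination of them. With high probability, $\|z_j\|\le2\omega_j\sqrt n$. For real $t$, define
$$y_{j,t}=y-(\beta_j+t)X_j,\qquad\xi_{j,t}=\frac{z_j/\omega_j+t\omega_j\varepsilon}{(1+t^2\omega_j^2)^{1/2}}.\tag{A.11}$$
The vector $y_{j,t}$ is the sum of a function of $X_{-j}$ and $\varepsilon-tz_j$. A covariance calculation shows that $\xi_{j,t}\sim N_n(0,I)$ is independent of $(X_{-j},\varepsilon-tz_j)$.

For each $j\in\{1,2\}$ and $t\in p^{-2}\mathbb Z\cap[-p,p]$, take $Z=X_{-j}$, $v=y_{j,t}$ and $\xi=\xi_{j,t}$. Apply Lemma 3 conditionally on $(Z,v)$. Apply Lemma 4 conditionally on $Z$, on the event (A.8). There are $O(p^3)$ applications, so with high probability all their conclusions hold.

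We have $r=y_{j,u_j}-X_{-j}\hat\beta_{-j}$, and $X_{-j}'r$ is aligned with $\hat\beta_{-j}$. In case (i), $\hat\beta_{-j}$ is also a LASSO solution for the response $y_{j,u_j}$. Rounding $u_j$ to the grid changes $y_{j,u_j}$ by at most $1/p$ and $\xi_{j,u_j}$ by at most 1 in norm. In case (i), Lemma 4 and (A.10) therefore give $|\xi_{j,u_j}'r|\le C\Lambda$. In case (ii), Lemma 3 gives
$$|\xi_{j,u_j}'r|\le C\big(\sqrt{L\|r\|\|y\|}+L\|r\|\big)\le C\sqrt L\|r\|\big(\sqrt{V/\eta}+\sqrt L\big).$$
Set $N=\Lambda$ in case (i) and $N=\sqrt L\|r\|$ in case (ii). In both cases $0<N\le\Lambda/c_0$ and, uniformly over the solutions considered,
$$|\xi_{j,u_j}'r|\le o(V)N,\qquad j=1,2.\tag{A.12}$$

*Step 3: the estimate at the root is large.* The root's row of $\Omega$ is positive on the tree and zero elsewhere. By (A.2) and (A.10),
$$z_1'r=\sum_k\frac{\Omega_{1k}}{\Omega_{11}}\psi_k\ge\Big(\sum_{k=1}^H\frac{\Gamma_{0k}}{\Gamma_{00}}-1\Big)\Lambda\ge c_1V\Lambda .$$
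If $|u_1|\le2b_0$, then (A.10)–(A.12) give instead
$$z_1'r\le2|\xi_{1,u_1}'r|+2b_0\|\varepsilon\|\|r\|\le\{o(1)+4c/c_0\}V\Lambda .$$
For $c=c_0c_1/8$ these bounds are incompatible. Hence $|\hat\beta_1|=|u_1|>2b_0$. By (A.9), $u_j>b_0$ for every $j\in\mathcal M$.

*Step 4: the estimate of variable 2 cannot be that large.* We now have $\psi_ju_j\ge0$ for all $j$, and $\varepsilon'r=\|r\|^2+\psi'u$. In case (ii), this gives $\varepsilon'r\ge\eta\sqrt{n/L}\,N$.

In case (i), $\psi'u=\Lambda\|u\|_1$. Since also $\psi'u=\varepsilon'Xu-\|Xu\|^2$, (A.5) implies $\Lambda\le6\sqrt{nL}$. Expanding $\|r\|^2=\|\varepsilon-Xu\|^2$ gives $\|r\|^2+12\sqrt{nL}\|u\|_1\ge n/4$. Hence
$$\varepsilon'r\ge\frac{\Lambda}{12\sqrt{nL}}\big(\|r\|^2+12\sqrt{nL}\|u\|_1\big)\ge\frac{\sqrt{n/L}}{48}N.$$

Finally, $z_2=X_2$, $\omega_2=1$, $X_2'r\ge0$ and $u_2>b_0$. In both cases (A.11) yields
$$\xi_{2,u_2}'r\ge\frac{b_0}{2}\,\varepsilon'r\ge\frac c2\min\Big(\eta,\frac1{48}\Big)VN,$$
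where we take $\eta=1$ in case (i). This contradicts (A.12). ∎

### A.4. Proof of Theorem 4(ii)

Suppose first that $V(s^{1/m})$ is below any given constant, which covers $\theta<0$. Take $\Sigma=I$ and $\beta=(\lambda/4)e_1$. With high probability $\|X'y/n\|_\infty<\lambda$, so every stage returns zero.

We may thus assume that $g>1$ and that $R=\lfloor m^{-1}\log_D(s/2)\rfloor$ exceeds a large constant. Note that $g^R\asymp V(s^{1/m})$. We construct an error that moves $R$ levels toward the root at each stage.

*The construction.* Take $\Sigma_H$ with $H=mR$. Let $U$ consist of the tree and variable 2, so that $|U|\le s$. Put $\ell_i=H-iR$ and $k_n=n/(n-|U|+1)\in[1,2]$.

Define vectors supported on $U$ as follows. Let $\zeta^{(1)}$ equal $-1$ at the root and on the levels $\ell_i$, $2\le i\le m$, and $+1$ elsewhere on $U$. For $2\le t\le m$, let $\zeta^{(t)}=1_{\ell_{t-1}}$.

Let $F_t(i)$ be the value of $k_n\Omega\zeta^{(t)}$ on level $\ell_i$, for $1\le i\le m$. Then
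$$c_2g^{(i-t+1)R}\le F_t(i)\le C_2g^{(i-t+1)R}\quad(i\ge t),\qquad|F_t(i)|\le C_2\quad(i<t).\tag{A.13}$$
For $t\ge2$ this is (A.2). For $t=1$, the leaves contribute at least a constant times $g^{iR}$, all levels together contribute at most $Cg^{iR}$, and the negative entries contribute at most $Cg^{(i-1)R}$ in absolute value. Since $R$ is large, (A.13) follows. We also have $\|k_n\Omega\zeta^{(t)}\|_\infty\le C_3g^H$, with $C_3\ge\max(1,c_2)$.

Set $\beta_1=0$ and $\beta_2=c_2g^R\lambda/2$. On level $\ell_i$, $1\le i<m$, set $\beta_j=\lambda\{F_i(i)+1/2\}$. On the other tree vertices set $\beta_j=2C_3g^H\lambda$, and outside $U$ set $\beta_j=0$. Then $b=c_2g^R\lambda/2$.

*Candidate solutions.* Let $\alpha^{(t)}$ vanish outside $U$, with
$$\alpha^{(t)}_U=\beta_U+S_{UU}^{-1}(X_U'\varepsilon/n-\lambda\zeta_U^{(t)}).$$
For fixed $x\neq0$, the ratio $n\,x'\Sigma_{UU}^{-1}x/x'S_{UU}^{-1}x$ has the $\chi^2_{n-|U|+1}$ distribution (Muirhead (1982), Theorem 3.2.12).Apply this to the at most $2s^2$ vectors $e_i\pm\zeta^{(t)}/\|\zeta^{(t)}\|$, $i\in U$, $t\le m$. Chi-square concentration and polarization give, with high probability,
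$$\max_t\|(S_{UU}^{-1}-k_n\Sigma_{UU}^{-1})\zeta^{(t)}_U\|_\infty\le C\sqrt{sL/n}=o(1).$$
As in Section A.2, $\|S_{UU}^{-1}X_U'\varepsilon/n\|_\infty\le\lambda/8$ with high probability. Therefore
$$\|\alpha^{(t)}-\beta+\lambda k_n\Omega\zeta^{(t)}\|_\infty\le\lambda/4,\qquad 1\le t\le m.\tag{A.14}$$

The residual of $\alpha^{(t)}$ is independent of the columns outside $U$, and its norm is at most $2\sqrt n+\lambda\sqrt{Kns}$. By (A.4), with high probability,
$$|X_j'(y-X\alpha^{(t)})|/n<\lambda\quad\text{for all }j\notin U,\ t\le m.\tag{A.15}$$

*The iteration.* For large $R$, (A.13) and (A.14) show that the entries of $\alpha^{(t)}$

- lie in $[\lambda/4,3\lambda/4]$ on level $\ell_t$, if $t<m$;
- are at most $-c_2g^R\lambda/4$ at the root and on the levels $\ell_i$ with $i>t$;
- are at least $c_2g^R\lambda/4$ elsewhere on $U$.

In particular, $\alpha^{(1)}$ has sign vector $\zeta^{(1)}$. By (A.15) and the invertibility of $S_{UU}$, it is the unique LASSO solution.

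Suppose that $a\tau\le c_2g^R\lambda/4$. If $\hat\beta^{(t)}=\alpha^{(t)}$ with $t<m$, the next weights are 1 on level $\ell_t$ and outside $U$, and 0 elsewhere. Since $\alpha^{(t+1)}$ is positive on level $\ell_t$, it is the unique solution for these weights. By induction, $\hat\beta^{(m)}=\alpha^{(m)}$. Now (A.13) and (A.14) give
$$|\alpha_1^{(m)}|\ge c_2g^R\lambda-\lambda/4>c_2g^R\lambda/2+\lambda/4\ge|\alpha_2^{(m)}|.\tag{A.16}$$
Variable 1 is irrelevant and variable 2 is relevant, so no threshold selects $\mathcal M$.

If instead $a\tau>c_2g^R\lambda/4$, use the construction with $(m,R)$ replaced by $(1,R-R_1)$. Here $R_1$ is a constant integer with $4C_3g^{-R_1}\le c_2/(4a)$. All entries of the LASSO solution are then at most $4C_3g^{R-R_1}\lambda<\tau$ in absolute value. Every weight remains 1, so every stage returns that solution. It satisfies (A.16) with the new parameters, and $b\asymp g^R\lambda$ still holds. ∎

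### A.5. Proof of Theorem 5

By Bernstein's inequality, with high probability $\max_{ij}|S_{ij}-\Sigma_{ij}|\le A\sqrt{L/n}$. Then $\hat\Sigma$ vanishes wherever $\Sigma$ does, and $\|\hat\Sigma-\Sigma\|\le2A(d+1)\sqrt{L/n}$. Hence $\hat\Sigma$ is positive definite and $\|\hat\Sigma^{-1}-\Omega\|\le C\sqrt{L/n}$.

Put $v=X'y/n-\Sigma\beta$. The optimality condition for (2.3) gives, for some $\zeta$ with $\|\zeta\|_\infty\le1$,
$$\tilde\beta-\beta=\Omega v+(\hat\Sigma^{-1}-\Omega)v+\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\beta-\lambda_n\hat\Sigma^{-1}\zeta .$$
The coordinates of $v$ and $\Omega v$ are centered averages of products of normal variables. By Bernstein's inequality, with high probability both vectors have sup norm at most $C(1+\|\beta\|)\sqrt{L/n}$. The third term has Euclidean norm at most $C\|\beta\|\sqrt{L/n}$.

Both inverses are block diagonal, with blocks of size at most $n/L$. Bounding Euclidean norms within each block shows that the second term has sup norm at most $C\|v\|_\infty$, and the fourth at most $C\lambda_n\sqrt{n/L}\le C\sqrt{L/n}$. ∎
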